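# A POLYNOMIAL-TIME SOLUTION OF THE $n$-CELL SURVIVOR SEARCH PROBLEM WITH CONCAVE DETECTION AND PIECEWISE POLYNOMIAL DATA

Claude

*Autonomous unpublished manuscript*

A stationary target lies in one of $n$ cells, and the distribution of its lifetime depends on the cell. Search effort arrives at a given rate in continuous time and is to be divided so as to maximize the probability of finding the target alive. Stone (1976) gave optimality conditions, solved a two-cell exponential case, and asked how to find optimal plans for any number of cells and more realistic lifetimes.

Suppose the effort rate, lifetime functions and detection functions are rational piecewise polynomials, and the detection functions are concave. We show that a plan within $\varepsilon$ of optimal can be computed in time polynomial in the input length and $\log(1/\varepsilon)$. No ordering of the lifetime distributions is assumed. The same holds for a constant effort rate, gamma, Weibull or lognormal lifetimes, and exponential or inverse cube detection, with rational parameters in fixed compact ranges.

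The algorithm rests on a bound for the number of times the optimal plan changes the set of cells being searched. For a constant effort rate, gamma lifetimes and exponential detection, this number is at most $36n^2$. For every even $n$ it can be $n^2/4$ or more.

## 1. Introduction

Consider a search for a missing person who may be in open water, on exposed ground, or in a sheltered valley. Each location has its own survival curve, and these curves may cross. A planner may have to leave a promising area for a more urgent one and return later. The plan must say which areas to search at each moment and how to divide effort among them.

Stone [14] found necessary and sufficient conditions for such a plan to be optimal. Since the conditions at any time involve the whole future of the plan, they do not by themselves produce one. He obtained the optimal plan for two cells, with exponential lifetimes and detection, by guessing and verifying. He left open the problem for any number of cells and more realistic lifetimes, noting that its difficulty was unclear.

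Nakai [10, Section 1.3] also studied search for an object with a random lifetime. Discenza and Stone [5] treated survivor search as a multistate problem and extended the discrete-time algorithm of Brown [2] to it. On a fixed time grid our problem is a separable convex flow problem, which can be solved efficiently [8]. However, the usual error bounds for a uniform grid require a number of steps that grows as a power of $1/\varepsilon$. For the related class of continuous linear programs there are finiteness theorems for the number of breakpoints [11], exponential bounds [12], and approximation schemes polynomial in $1/\varepsilon$ [6]. We know of no earlier polynomial bound on switching, or algorithm polynomial in $n$ and $\log(1/\varepsilon)$, for survivor search with unordered lifetimes.

Section 2 states the problem and a relaxation of it, in which cumulative effort must increase only across certain chosen times. Section 3 bounds the number of switches of the optimal plan, for regular data that oscillate a bounded number of times. It also bounds the number of intervals on which a relaxed optimum fails to increase, *independently of the number of chosen times*. Section 4 uses both bounds to prove the main result, Theorem 4.1: for piecewise polynomial data and concave detection, repeatedly bisecting those intervals leads to a polynomial-time algorithm. Section 5 treats the standard lifetime laws and shows that the quadratic bound has the right order.

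Throughout, there are finitely many cells and only the total rate of effort is constrained. The local rate constraint $m_1$ of [14] is not imposed, as it is not in the main theorem there.

## 2. Statement of problem

There are $n\ge2$ cells. Time runs over $[0,T]$, which is read as $[0,\infty)$ if $T=\infty$. Cell $j$ is described by:

(i) the prior probability $p_j$ that it contains the target;

(ii) the distribution function $\alpha_j$ of the target's lifetime there, carried by $[0,T]$;

(iii) the probability $b_j(z)$ of detection with effort $z$, where $b_j$ is continuous, concave and nondecreasing, and $b_j(0)=0$.

A deadline for the search is represented by an atom of $\alpha_j$ at $T$. Put $B_j=p_jb_j$. We use only that $B_j$ and $\alpha_j$ are bounded, and never that they are normalized.

Effort is available at rate $m(t)\geq0$, and $M(t)=\int_0^tm$ is finite for finite $t$. A *plan* is a Borel function $\psi=(\psi_1,\dots,\psi_n)\ge0$ with $\sum_j\psi_j\le m$. Its cumulative effort is $\varphi_j(t)=\int_0^t\psi_j$, and it finds the target alive with probability

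$$\mathbf P[\varphi]=\sum_j\int B_j(\varphi_j(t))\,\mathrm d\alpha_j(t). \tag{2.1}$$

The problem is *regular* if $m>0$, each $\alpha_j$ has a density $f_j$ that is positive and continuous on $(0,T)$, and each $B_j'$ is finite, positive, continuous and strictly decreasing on $[0,M(T)]$. We assume regularity until the end of Section 3. Let $\zeta_j$ be a continuous nonincreasing function on $(0,\infty)$ with $\zeta_j(B_j'(z))=z$. The marginal return of cell $j$ at time $t$ is

$$g_j(t)=f_j(t)B_j'(\varphi_j(t)).$$

**The relaxation.** Let $K$ be either the whole time interval or, when $T<\infty$, a finite subset containing $0$ and $T$. Its members are called *knots*. If $T=\infty$, we count $\infty$ as a knot and interpret values there as limits. A *$K$-allocation* is a continuous function $\varphi\ge0$ with $\sum_j\varphi_j=M$ such that

$$\varphi_j(s)\le\varphi_j(t)\quad\text{whenever } s\le t \text{ and } [s,t]\text{ contains a knot}. \tag{2.2}$$

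If every time is a knot, these are exactly the cumulative efforts of the plans that use all available effort. By the Arzelà–Ascoli theorem and strict concavity, there is a unique optimum $\varphi^*$. Its rate $\psi^*$ is the optimal plan.

Now let $K=\{0=t_0<\dots<t_N=T\}$, and fix the knot values $y_{jl}=\varphi_j(t_l)$. On the *knot interval* $[t_{l-1},t_l]$, condition (2.2) says only that $\varphi_j(t)\in[y_{j,l-1},y_{jl}]$. The best allocation with these knot values is therefore found separately at each $t$, by the classical multiplier rule [13]:

$$\varphi_j^y(t)=\big\langle\zeta_j(\pi/f_j(t))\big\rangle_j,\qquad \sum_j\varphi_j^y(t)=M(t). \tag{2.3}$$

Here $\langle z\rangle_j$ is the point of $[y_{j,l-1},y_{jl}]$ nearest to $z$, and $\pi>0$ is chosen to satisfy the second equation. The maximizer is unique and depends continuously on $(y,t)$. The function $W(y)=\mathbf P[\varphi^y]$ is continuous and concave on a polytope. Hence there is an optimal $K$-allocation $\varphi^K$. It is unique by strict concavity, and $\mathbf P[\varphi^K]\ge\mathbf P[\varphi^*]$.

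**Oscillation of the data.** For a cell $k$ and a set $A$ of other cells, define

$$E_{k,A}(t,q)=M(t)-\sum_{i\in A}\zeta_i\big(qf_k(t)/f_i(t)\big),\qquad 0<t<T,\quad q>0. \tag{2.4}$$

This is the effort left over when every cell of $A$ is brought to the marginal return $qf_k(t)$. It is nondecreasing in $q$. The problem has *type* $(d_1,d_2)$ if the following two conditions hold.

(A) For all $i,k$, the interval $(0,T)$ can be cut into at most $d_1$ intervals on which $f_i/f_k$ is monotone.

(B) For all $k,A$, the $q$-axis can be partitioned into intervals $J$, possibly single points, each carrying continuous functions $0=\theta_0<\dots<\theta_r=T$. These define *bands*

$$\{(t,q):q\in J,\ \theta_{l-1}(q)\le t\le\theta_l(q)\}.$$

There are at most $d_2$ bands in all, and each is either *rising*, meaning that $E_{k,A}$ is strictly increasing in $t$ on it, or *falling*, meaning that $E_{k,A}$ is nonincreasing in $t$ on it.

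By merging neighbors, we may assume that rising and falling bands alternate over each $J$. Both conditions concern the data alone. They are verified in Lemma 4.2 and Example 5.1.

## 3. The form of optimal survivor search plans

We use the necessary conditions of [14, Theorem 3.2]. Our hypotheses differ slightly, so we include the short proof for cells.

**Theorem 3.1** (Stone). *For the optimal plan of a regular problem, put $D_j(s)=\int_s^Tg_j$ and $\lambda=\max_jD_j$. Then $D_j(s)=\lambda(s)$ for almost every $s$ with $\psi_j^*(s)>0$.*

**Proof.** Fix $T'<T$, and alter the plan on $[0,T']$ by putting all effort in a cell with largest $D_j$. By dominated convergence and Fubini's theorem, the derivative of $\mathbf P$ in this direction is $\sum_j\int_0^{T'}(\lambda-D_j)\psi_j^*$. This cannot be positive. ∎

A *rest* of cell $k$ is a maximal nondegenerate interval on which $\varphi_k^*$ is constant. The endpoints of rests that lie in $(0,T)$ are *switching times*. The open intervals into which they divide $(0,T)$ are *phases*.

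**Theorem 3.2.** *Suppose the problem is regular and of type $(d_1,d_2)$, and put $R=3nd_1(d_2+1)$.*

(a) *Each cell has at most $R$ rests, so there are at most $2nR$ switching times. On a phase, let $S$ be the set of cells not resting, and let $u_0$ be the constant total effort in the other cells. Then*

$$\varphi_j^*(t)=\zeta_j\big(\pi(t)/f_j(t)\big)\quad(j\in S),\qquad \sum_{j\in S}\zeta_j\big(\pi(t)/f_j(t)\big)=M(t)-u_0, \tag{3.1}$$

*where $\pi=-\lambda'$. The second equation determines $\pi(t)$.*

(b) *If $T$ and $K$ are finite, then for each $k$ there are at most $R$ knot intervals on which $\varphi_k^K$ fails to be nondecreasing.*

Both parts come from the following exchange property.

**Lemma 3.3.** *Let $\varphi$ be the optimal $K$-allocation, for either kind of $K$. Let $u<s<v$, where $u,v$ are knots and $f_i/f_k$ is nondecreasing on $(u,v)$.*

(a) *If $\varphi_k(t)<\varphi_k(s)$ for all $t<s$, and $\varphi_i(s)<\varphi_i(v)$, then $g_i(s)\le g_k(s)$.*

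(b) *If $\varphi_k(t)>\varphi_k(s)$ for all $t>s$, and $\varphi_i(s)>\varphi_i(u)$, then $g_i(s)\ge g_k(s)$.*

**Proof.** Put $c=\varphi_k(s)$ and $z=\varphi_i(s)$. Suppose (a) fails. Choose $s_0\in(u,s)$ near $s$, and then $\delta>0$ small, so that

$$f_i(s_0)B_i'(z+\delta)>f_k(s_0)B_k'(c-\delta), \tag{3.2}$$

$z+\delta<\varphi_i(v)$, and $\varphi_k\le c-\delta$ on $[0,s_0]$. Transfer from cell $k$ to cell $i$ the amount

$$h(t)=\min\{(\varphi_k(t)-c+\delta)^+,\ (z+\delta-\varphi_i(t))^+\}.$$

The new efforts are

$$\begin{aligned}\varphi_i+h&=\min\{\varphi_i+(\varphi_k-c+\delta)^+,\ \max(\varphi_i,z+\delta)\},\\ \varphi_k-h&=\max\{\min(\varphi_k,c-\delta),\ \varphi_k-(z+\delta-\varphi_i)^+\}.\end{aligned}$$

Both are nonnegative and are nondecreasing functions of the pair $(\varphi_i,\varphi_k)$. Hence (2.2) is preserved.

The function $h$ vanishes outside $(s_0,v)$ and is positive near $s$. Wherever $h>0$, we have $\varphi_i+h\le z+\delta$ and $\varphi_k-h\ge c-\delta$. Since $f_i/f_k$ is nondecreasing, (3.2) remains true with $s_0$ replaced by any $t\in(s_0,v)$. The transfer therefore increases $\mathbf P$, a contradiction.

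If (b) fails, choose $s_1\in(s,v)$ and $\delta>0$ with

$$f_i(s_1)B_i'(z-\delta)<f_k(s_1)B_k'(c+\delta),$$

$z-\delta>\varphi_i(u)$, and $\varphi_k\ge c+\delta$ from $s_1$ onward. Transfer $\min\{(c+\delta-\varphi_k)^+,(\varphi_i-z+\delta)^+\}$ from $i$ to $k$. This amount vanishes outside $(u,s_1)$, and the same argument gives a contradiction. ∎

**Proof of Theorem 3.2.** Let $\varphi$ be $\varphi^*$ in part (a) and $\varphi^K$ in part (b). Fix a cell $k$. We first divide time into *stretches* $(a,a')$, whose endpoints are knots, such that on each stretch every cell $i\ne k$ is of one of three kinds:

1. There are knots $u\le a$ and $v\ge a'$ such that $f_i/f_k$ is nondecreasing on $(u,v)$, and $\varphi_i(u)<\varphi_i(t)<\varphi_i(v)$ for $t\in(a,a')$.
2. The function $\varphi_i$ is constant on $(a,a')$.
3. The ratio $f_i/f_k$ is nonincreasing on $(a,a')$.

In part (a), for each $i$ cut at the at most $d_1-1$ points given by (A). Within each resulting interval $(u,v)$ on which $f_i/f_k$ is nondecreasing, cut also where $\varphi_i$ leaves the value $\varphi_i(u)$ and where it reaches $\varphi_i(v)$, if these times exist.

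In part (b), discard knot intervals instead of cutting. For each $i$, discard one containing each point given by (A). In each remaining block on which $f_i/f_k$ is nondecreasing, discard also the first and last knot intervals over which $\varphi_i$ has positive increment.

In either case there are at most $(n-1)(3d_1-1)\le3nd_1-2$ cuts or discarded intervals. So there are at most $3nd_1$ stretches.

Fix a stretch. Let $A$ be the set of cells of kind 1, and put

$$E=E_{k,A},\qquad U=\sum_{j\notin A}\varphi_j.$$

Note that $U$ includes $\varphi_k$. For a level $c$ with $\varphi_k(a)<c<\varphi_k(a')$, let $t^-(c)$ and $t^+(c)$ be the first and last times at which $\varphi_k=c$. Both lie in $(a,a')$. Put $q=B_k'(c)$.

For $i\in A$, Lemma 3.3 gives $\varphi_i\ge\zeta_i(qf_k/f_i)$ at $t^-(c)$, and the reverse inequality at $t^+(c)$. Summing over $A$,

$$U(t^-(c))\le E(t^-(c),q),\qquad U(t^+(c))\ge E(t^+(c),q). \tag{3.3}$$

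Call $c$ *critical* if $t^-(c)<t^+(c)$ and $E(t^-(c),q)\ge E(t^+(c),q)$. Call levels $c<c'$ *separated* if there is a knot $\tau$ with $t^+(c)\le\tau\le t^-(c')$.

**Claim.** *A stretch has at most $d_2$ pairwise separated critical levels.*

**Proof.** If $c$ is critical, the segment $[t^-(c),t^+(c)]\times\{q\}$ meets a falling band. Label $c$ by the leftmost such band, and let $\theta$ be its left edge. Then $\theta(q)\le t^+(c)$, and $(t^-(c),q)$ lies in this band or in the rising band just before it.

Suppose separated critical levels $c<c'$ have the same label. Put $q'=B_k'(c')<q$, $s=t^+(c)$ and $t=t^-(c')$. By (2.2), (3.3) and $c<c'$,

$$E(s,q)\le U(s)<U(t)\le E(t,q'). \tag{3.4}$$

If $\theta(q')\le s$, then both $(s,q')$ and $(t,q')$ lie in the falling band. Hence $E(t,q')\le E(s,q')\le E(s,q)$, contrary to (3.4).

Otherwise $\theta(q)\le s<\theta(q')$, so $\theta(q'')=s$ for some $q''\in(q',q]$. In this case the falling band is preceded by a rising one, and $V(x)=E(\theta(x),x)$ is the maximum of $E(\cdot,x)$ over the two bands. If $x<x'$ are both sufficiently near a given point, then $(\theta(x),x')$ lies in these bands, and

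$$V(x)\le E(\theta(x),x')\le V(x').$$

Thus $V$ is locally nondecreasing, and hence nondecreasing. It follows that

$$E(t,q')\le V(q')\le V(q'')=E(s,q'')\le E(s,q),$$

again contrary to (3.4). The labels are therefore distinct, and the claim is proved.

*Part* (a). At most $3nd_1$ rests of $k$ contain an endpoint of a stretch, where an unbounded rest is counted as containing $T$. Any other rest is an interval $[t^-(c),t^+(c)]$ for a level $c$ as above. We show that this level is critical.

Suppose a cell $j$ of kind 3 gains effort during the rest. Choose $z<z'$ strictly between its efforts at the two ends. Let $s$ be the last time with $\varphi_j=z$, and $s'>s$ the first time with $\varphi_j=z'$. Apply Lemma 3.3 on $(a,a')$, with $(k,j)$ in place of $(i,k)$. It gives $g_k(s)\ge g_j(s)$ and $g_k(s')\le g_j(s')$. But $g_k/g_j$ is strictly larger at $s'$ than at $s$, because $f_k/f_j$ is nondecreasing, $\varphi_k$ is constant, and $\varphi_j$ has increased. This is a contradiction.

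Thus $U$ is constant on the rest, and (3.3) shows that $c$ is critical. Distinct levels are separated because every time is a knot. By the claim, $k$ has at most $3nd_1+3nd_1d_2=R$ rests.

On a phase, $S$ is nonempty because $m>0$. For $j\in S$, the function $\varphi_j^*$ is strictly increasing, so $\psi_j^*>0$ on a set of positive measure in every subinterval. Theorem 3.1 and continuity give $D_j=\lambda$ throughout the phase. Hence $g_j=-\lambda'=\pi$, which is (3.1). Since $0<\varphi_j^*(t)<M(T)$, each $\zeta_j$ is strictly decreasing near $\pi(t)/f_j(t)$. So the second equation has only one solution.

*Part* (b). Suppose $\varphi_k$ fails to be nondecreasing on a knot interval $[t_{l-1},t_l]$ that was not discarded. By continuity it takes some value $c\in(y_{k,l-1},y_{kl})$ more than once. The times $t^\pm=t^\pm(c)$ lie inside this knot interval. At both times cell $k$ is strictly between its bounds, so the multiplier in (2.3) is $qf_k$. Thus

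$$\varphi_i(t^\pm)=\langle Z_i(t^\pm)\rangle_i,\qquad\text{where } Z_i=\zeta_i(qf_k/f_i).$$

Consider the increments from $t^-$ to $t^+$. For $i\in A$, the function $Z_i$ is nondecreasing, so the increment of $\varphi_i$ is at most that of $Z_i$. For cells of kind 3, $Z_i$ is nonincreasing, so the increment of $\varphi_i$ is at most zero. For $k$ and for cells of kind 2 it is zero. Summing,

$$M(t^+)-M(t^-)\le\sum_{i\in A}\big(Z_i(t^+)-Z_i(t^-)\big),$$

which says that $c$ is critical. Levels obtained from different knot intervals are separated. Applying the claim and adding the discarded intervals gives the bound $R$. ∎

## 4. Computation of survivor search plans

A *rational piecewise polynomial* is given by a list of rational breakpoints and of all the rational coefficients of its pieces, written in binary. The next theorem is the main result. It does not assume regularity.

**Theorem 4.1.** *Let $T<\infty$ and the $p_j$ be rational, and let $m$, $\alpha_j$ and $b_j$ be rational piecewise polynomials, with $b_j$ concave as in (iii). The $\alpha_j$ may have jumps and flat parts, and $m$ may vanish. There is a deterministic algorithm that, given these data and $\varepsilon\in(0,1)$, finds a plan whose probability of finding the target alive is within $\varepsilon$ of the maximum. Its number of bit operations is polynomial in the input length and $\log(1/\varepsilon)$. The plan is piecewise polynomial, with rational coefficients and algebraic breakpoints.*

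We use two standard results.

(T1) *Real algebraic geometry* [1]. For a fixed number of variables, a family of polynomials has a cylindrical decomposition into cells on which all their signs are constant. The number of cells is polynomial in the number and degrees of the polynomials. For rational coefficients, this decomposition, quantifier elimination, and approximation of roots to a given number of bits take polynomial time.

(T2) *The ellipsoid method* [7, Section 4.3]. Let a convex body be given by inner and outer balls and a weak membership oracle. A linear function can be maximized over it to tolerance $\delta$ in oracle time polynomial in the dimension, the length of the data and $\log(1/\delta)$.

Apply (T2) to the region under a graph, and move the answer slightly toward the center of the inner ball. This gives a $\delta$-maximizer for any continuous concave function on a product of simplices that has a known bound and can be evaluated to any precision in polynomial time.

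**Lemma 4.2.** *In a regular problem, suppose $m$, $f_j$ and $\zeta_j'$ are piecewise rational functions with at most $d$ pieces, each of degree at most $d$. Then the problem has a type $(d_1,d_2)$ bounded by a polynomial in $n$ and $d$.*

**Proof.** For (A), count the zeros of $(f_i/f_k)'$ on each piece.

For (B), the pieces that enter $\partial E_{k,A}/\partial t$ at $(t,q)$ are determined by the signs of $t-\beta$ and $qf_k(t)-\beta f_i(t)$, as $\beta$ runs over the breakpoints. By (T1), only polynomially many sign patterns occur. For each pattern, $\partial E_{k,A}/\partial t$ is a single rational function of polynomial degree. Take a cylindrical decomposition over the $q$-axis adapted to all the numerators and denominators involved, and to the boundary of the domain. The regions between consecutive sections are the required bands. ∎

The next lemma is a routine form of piecewise analytic approximation.

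**Lemma 4.3.** *Let $h$ be a function on a compact rational interval, whose graph is given by a first-order formula with rational polynomials in a fixed number of variables. Let a bound $\Lambda\ge|h|$ be given. In time polynomial in the length of these data and $\log(1/\delta)$, one can find a continuous rational piecewise polynomial $\hat h$ with $\int|h-\hat h|\le\delta$ and $\hat h\ge\inf h-\delta$. If $\Lambda$ is also a Lipschitz constant for $h$, one can ensure $|h-\hat h|\le\delta$ everywhere.*

**Proof.** By (T1), find a finite set outside which $h$ is continuous and satisfies $F(t,h(t))=0$, where $F$ is a nonzero squarefree integer polynomial. Let $Z$ consist of this set and the complex zeros of the leading coefficient and discriminant of $F$ in its second variable.

Remove short rational intervals that cover a small neighborhood of the real part of each point of $Z$. By geometric subdivision, cover what remains with polynomially many rational intervals, each of length at most $1/20$ of its distance from $Z$. About the midpoint of such an interval of length $\ell$, the function $h$ extends holomorphically to the disc of radius $10\ell$. Cauchy's bound on the roots of $F(t,\cdot)$ bounds the extension by a number $\Lambda'$ with polynomially many bits.

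By Hermite's formula, interpolation at $N$ equally spaced points, including both ends, has error at most $2\Lambda'9^{-N}$. Errors in the node values are amplified by at most $2^N$, and (T1) supplies these values to any precision. Use the same computed value at shared endpoints, and interpolate linearly across the removed intervals. Take their total length to be a small multiple of $\delta/(1+\Lambda)$ and $N$ polynomially large. All the assertions follow. ∎

**Proof of Theorem 4.1.** Let $L$ be the input length plus $\log(1/\varepsilon)$. Below, $C,C_1,\dots$ denote bounds that are computable in polynomial time and have $L^{O(1)}$ bits. They do not depend on the knots or on the tolerance $\eta$ introduced later.

*Step 1. Reduction to a regular problem.* Let $\kappa\ge1$ be a rational bound on all the slopes $B_j'$, and let $\sigma<1/2$ be a small positive rational. Extend the horizon by $2\sigma$, extending $m$ by zero and $B_j$ as a constant. Then add $\sigma$ to $m$.

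Add to each lifetime two independent delays uniform on $[0,\sigma]$, and add $\sigma$ to the resulting density. This gives continuous rational piecewise polynomials $f_j\ge\sigma$.

Let $\xi_j(q)$ be the length of $\{z:B_j'(z)>q\}$, so that $B_j(z)=\int_0^\kappa\min(z,\xi_j(q))\,\mathrm dq$. Apply Lemma 4.3, with $\delta=\sigma$, to

$$h_j(q)=\big(\xi_j(q)-\xi_j(q+\sigma)\big)/\sigma\ge0.$$

With $M$ and $T$ now referring to the new problem, put

$$\zeta_j(q)=\int_q^\kappa(\hat h_j+2\sigma)+M(T)(2-q/\sigma)^+\quad(q\le\kappa),\qquad \zeta_j(q)=0\quad(q>\kappa).$$

This function is continuous, is strictly decreasing on $[0,\kappa]$, and satisfies $\zeta_j(\sigma)\ge M(T)$. Since $\int_q^\kappa h_j$ is the average of $\xi_j$ over $[q,q+\sigma]$,

$$\int_0^\kappa|\zeta_j-\xi_j|\le3\sigma\big(M(T)+\kappa^2\big).$$

Replace $B_j(z)$ by $\int_0^\kappa\min(z,\zeta_j(q))\,\mathrm dq$. Then $B_j'=\zeta_j^{-1}$ takes values in $[\sigma,\kappa]$ on $[0,M(T)]$.

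These changes alter the payoff of any plan by at most $\sigma$ times a number with polynomially many bits, independent of $\sigma$. The same is true of removing the added effort from a plan. Choose $\sigma=2^{-L^{O(1)}}$ so that it suffices to solve the new problem within $\varepsilon/2$. The new problem is regular, and by Lemma 4.2 its numbers $d_1,d_2,R$ are $L^{O(1)}$.

*Step 2. Two estimates.* First, $\varphi^*$ and all the functions $\varphi^y$ have a common Lipschitz constant $C_1$. For $\varphi^*$ this is clear. For $\varphi^y$, take $s<t$ in one knot interval and put $\Delta_j=\varphi_j^y(t)-\varphi_j^y(s)$. If no $\Delta_j$ is negative, each is at most $M(t)-M(s)$. Otherwise, take any pair with $\Delta_i>0>\Delta_k$. Pointwise optimality gives $g_i(s)\le g_k(s)$ and $g_i(t)\ge g_k(t)$, so

$$\ln\frac{B_i'(\varphi^y_i(s))}{B_i'(\varphi^y_i(t))}+\ln\frac{B_k'(\varphi^y_k(t))}{B_k'(\varphi^y_k(s))}\le\ln\frac{f_i(t)f_k(s)}{f_i(s)f_k(t)}\le C(t-s).$$

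Both terms on the left are positive. Since the $\zeta_j$ are Lipschitz and $B_j'\le\kappa$, this bounds $|\Delta_i|$ and $|\Delta_k|$ by $C_1(t-s)$.

Second, let $\|\cdot\|$ be the maximum over cells and times. If $\varphi$ and $\chi$ are allocations with Lipschitz constant $C_1$, and $g$ is computed from $\varphi$, then

$$\mathbf P[\chi]\le\mathbf P[\varphi]+\sum_j\int_0^Tg_j(\chi_j-\varphi_j)-\|\chi-\varphi\|^3/C_2. \tag{4.1}$$

Indeed, $f_j\ge\sigma$, and $B_j$ is strongly concave because $\zeta_j$ is Lipschitz. Moreover, a $2C_1$-Lipschitz function that vanishes at $0$ and has maximum modulus $H$ has square integral at least $H^3/(6C_1)$.

*Step 3. Solving a relaxation.* Let $K$ be a finite rational knot set and let $\eta>0$. We show how to compute a continuous rational piecewise polynomial $\hat\varphi$ with

$$\|\hat\varphi-\varphi^K\|\le\eta,\qquad\sum_j\hat\varphi_j=M, \tag{4.2}$$

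in time polynomial in $L$, the length of $K$ and $\log(1/\eta)$.

For rational $y$, the pieces and bounds used in (2.3) are determined by polynomially many signs in the two variables $(t,\pi)$. By (T1) we can list the patterns that occur. For each, the sum in (2.3) is a single rational function. Also

$$B_j(\zeta_j(q))=q\zeta_j(q)+\int_q^\kappa\zeta_j.$$

So $\varphi_j^y$ and $f_jB_j(\varphi_j^y)$ have formulas of polynomial length in a fixed number of variables. By Lemma 4.3, we can approximate $\varphi^y$ uniformly and evaluate $W(y)$ to any precision.

The fractions $(y_{jl}-y_{j,l-1})/(M(t_l)-M(t_{l-1}))$ range over a product of simplices. Thus (T2) gives $y$ with $W(y)\ge\mathbf P[\varphi^K]-\delta$. Take $\varphi=\varphi^K$ and $\chi=\varphi^y$ in (4.1). The linear term is nonpositive by optimality, so $\|\varphi^y-\varphi^K\|^3\le C_2\delta$. Choose $\delta=\eta^3/(8C_2)$. Approximate the first $n-1$ components of $\varphi^y$ within $\eta/(2n)$, and obtain the last by subtraction from $M$. This gives (4.2).

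*Step 4. A small set of times certifies near-optimality.* In this step $g_j$, $D_j$, $\lambda$ and $\pi$ refer to $\varphi^*$. Suppose cell $k$ rests at level $c$ during a phase, and put $q=B_k'(c)$. By (3.1),

$$E_{k,S}(t,q)-u_0=\sum_{i\in S}\big[\zeta_i(\pi/f_i)-\zeta_i(g_k/f_i)\big],$$

which has the sign of $g_k-\pi$. By (B), the phase splits into at most $2d_2$ intervals on which $g_k-\pi$ does not change sign. By Theorem 3.2(a), there is therefore a set $\mathcal T=\{0=\tau_0<\tau_1<\dots\}$, containing $T$, with

$$|\mathcal T|\le2nd_2(2nR+1)+1,$$

such that no $g_j-\pi$ changes sign between consecutive members. The algorithm does not need to know $\mathcal T$.

Suppose that, for some $\nu\geq0$, the allocation $\varphi=\varphi^K$ satisfies

$$\varphi_j(s)-\varphi_j(t)\le\nu\quad\text{for all } j,\text{ whenever } s\le\tau\le t\text{ for some }\tau\in\mathcal T. \tag{4.3}$$

We show that

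$$\|\varphi^K-\varphi^*\|^3\le C_3\nu. \tag{4.4}$$

Fix $j$ and put $x_l=\max_{[0,\tau_l]}\varphi_j$. On $(\tau_{l-1},\tau_l)$ we have $x_{l-1}-\nu\le\varphi_j\le x_l$. Define $\chi$ on this interval to be $x_l$ if $g_j\ge\pi$ throughout it, and $x_{l-1}$ otherwise. Then $\chi$ is a nonnegative nondecreasing step function, and

$$(g_j-\pi)(\varphi_j-\chi)\le\nu\pi.$$

Since $\int_s^T(g_j-\pi)=D_j(s)-\lambda(s)\le0$ for every $s$, we have $\int(g_j-\pi)\chi\le0$. Hence $\int(g_j-\pi)\varphi_j\le\nu\lambda(0)$. On the other hand, Theorem 3.1 gives

$$\int(g_j-\pi)\varphi_j^*=\int(D_j-\lambda)\psi_j^*=0.$$

Both allocations sum to $M$, so

$$\sum_j\int g_j(\varphi_j-\varphi_j^*)\le n\nu\lambda(0).$$

Now (4.4) follows from (4.1), the inequality $\mathbf P[\varphi^K]\ge\mathbf P[\varphi^*]$, and $\lambda(0)\le\kappa\max_j\int f_j$.

*Step 5. The algorithm.* Define the *drop* of a vector function $\chi$ on an interval to be the maximum of $\chi_j(s)-\chi_j(t)$ over all $j$ and all $s\le t$ in the interval. For a rational piecewise polynomial, (T1) compares this number with any rational threshold.

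Fix a small rational $\eta>0$, and let $\gamma$ be a rational upper bound, within a factor two, for $2\eta+2(5C_3\eta)^{1/3}$. Start with $K=\{0,T\}$ and repeat the following round.

1. Compute $\hat\varphi$ satisfying (4.2).
2. If its drop on $[0,T]$ is at most $\gamma$, stop.
3. Otherwise mark every knot interval on which its drop exceeds $3\eta$, and add the midpoints of the marked intervals to $K$.

On a marked interval, $\varphi^K$ has drop greater than $\eta$. Such an interval has length at least $\eta/C_1$. By Theorem 3.2(b), at most $nR$ intervals are marked in a round.

On an unmarked interval, $\varphi^K$ has drop at most $5\eta$. Suppose no member of $\mathcal T$ is interior to a marked interval. Then (4.3) holds with $\nu=5\eta$, since $[s,t]$ either contains a knot or lies in an unmarked interval. By (4.4) and the monotonicity of $\varphi^*$, the algorithm stops in this round.

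Thus every round but the last bisects an interval that has a member of $\mathcal T$ in its interior. For any one member this can happen at most $1+\log_2(C_1T/\eta)$ times. The number of rounds is therefore at most

$$1+|\mathcal T|\big(1+\log_2(C_1T/\eta)\big).$$

Each round adds at most $nR$ knots, all of them dyadic multiples of $T$ with polynomially many bits. The total time is polynomial in $L$ and $\log(1/\eta)$.

*Step 6. Recovering a plan.* From the final $\hat\varphi$, define successively

$$\psi_j=\min\Big\{(\hat\varphi_j')^+,\ m-\sum_{i<j}\psi_i\Big\}. \tag{4.5}$$

Since $\sum_j\hat\varphi_j'=m$, this is a plan, and

$$\sum_j|\psi_j-\hat\varphi_j'|=2\sum_j(\hat\varphi_j')^-.$$

Let $N$ bound the number of monotone pieces of each $\hat\varphi_j$. Then $\int(\hat\varphi_j')^-\le N\gamma$. The cumulative effort of $\psi$ is therefore within $\eta+2nN\gamma$ of $\varphi^K$, and its payoff is at least

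$$\mathbf P[\varphi^*]-C(\eta+2nN\gamma).$$

Here $N$ is polynomial in $L$ and $\log(1/\eta)$, while $\gamma\le C\eta^{1/3}$. A choice $\eta=2^{-L^{O(1)}}$ makes the loss at most $\varepsilon/2$.

Finally, using the original $m$ in (4.5) removes the effort added in Step 1. The breakpoints of the resulting plan are breakpoints of $\hat\varphi$ and $m$, or isolated zeros of polynomial pieces of $\hat\varphi_j'$ and $m-\sum_{i\le j}(\hat\varphi_i')^+$. They are found by (T1). ∎

**Remark 4.4.** We have not tried to minimize the degree of the running time. The ellipsoid method serves only to certify that the finite-dimensional concave programs of Step 3 can be solved in polynomial time.

## 5. Examples

In this section $T=\infty$ and $m$ is a positive constant.

**Example 5.1** (Standard lifetime laws). Let $p_j>0$ and $b_j(z)=1-\mathrm e^{-w_jz}$. We may take $\zeta_j(q)=w_j^{-1}\ln(p_jw_j/q)$. Put $\rho_j=f_j'/f_j$. On each phase, (3.1) becomes

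$$\psi_j^*=\frac1{w_j}\left[\rho_j+\frac{m-\sum_{i\in S}\rho_i/w_i}{\sum_{i\in S}1/w_i}\right],\qquad j\in S. \tag{5.1}$$

For two exponential lifetimes, $m=1$ and a common $w$, this gives the rates $(1\pm\theta)/2$ of [14, Section 4]. Moreover,

$$\frac{\partial E_{k,A}}{\partial t}=m+\sum_{i\in A}\frac{\rho_k-\rho_i}{w_i}$$

does not depend on $q$. The type is thus found by counting zeros of functions of $t$ alone.

The function $t\rho_j(t)$ is a linear combination of $1$ and $t$ for a gamma law, of $1$ and $\ln t$ for a lognormal law, and of $1$ and $t^\beta$ for a Weibull law of shape $\beta$. By Rolle's theorem, a nonzero combination of $1$ and $r$ distinct functions from among $\ln t$ and the positive powers of $t$ has at most $r$ positive zeros. Theorem 3.2 gives the following bounds, for all values of the parameters.

| Lifetime laws | Type | Switching times at most |
|---|---|---|
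| gamma | $(2,2)$ | $36n^2$ |
| lognormal | $(2,3)$ | $48n^2$ |
| gamma, lognormal or Weibull in each cell | $(3,n+3)$ | $18n^2(n+4)$ |

**Example 5.2** (Computation for these laws). Let each lifetime be gamma, Weibull or lognormal. Let each $b_j$ be exponential or the inverse cube detection function $\operatorname{erf}(w_jz)$. Suppose the priors are rational, and that $m$ and the parameters of these laws are rational and lie in fixed compact subsets of their ranges. Then an $\varepsilon$-optimal plan can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.

To see this, take $\varepsilon\le1/2$ and write

$$b_j(z)=\int_0^\infty\min(z,x)\big(-b_j''(x)\big)\,\mathrm dx. \tag{5.2}$$

For a large constant $c$, restricting $f_j$ and $-b_j''$ to $[\varepsilon^c,\varepsilon^{-c}]$ changes every payoff by at most $\varepsilon/8$. These functions are holomorphic in a fixed sector about the positive axis. There they are bounded by a constant times $|t|^a+|t|^{-a}$, for a fixed $a$.

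Divide $[\varepsilon^c,\varepsilon^{-c}]$ into $O(\log(1/\varepsilon))$ intervals in geometric progression. On each, a Taylor polynomial of degree $O(\log(1/\varepsilon))$, with rounded coefficients, is accurate to any prescribed fixed power of $\varepsilon$. Adding the error bound makes the approximations nonnegative. Integration and (5.2) then give nondecreasing $\alpha_j$ and concave nondecreasing $b_j$ that are rational piecewise polynomials. With a large enough power, every payoff changes by at most a further $\varepsilon/8$. Now apply Theorem 4.1 with tolerance $\varepsilon/2$.

**Example 5.3** (Quadratically many switches). Let $n=2r$, $m=1$, and $b_j(z)=1-\mathrm e^{-z}$ for all $j$. We construct gamma lifetimes for which the optimal plan has at least $r^2$ switching times. The priors are given up to a common factor.

We begin with a limiting problem. Cells $1,\dots,r$ have prior $1$ and exponential lifetimes of rate $1$. For $1\le l\le r$, the lifetime in the *urgent* cell $r+l$ is exactly $2l$. Let $\psi^0$ search cell $r+l$ alone during $(2l-1,2l)$, and divide effort equally among the first $r$ cells at all other times. Put

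$$D(s)=\int_s^\infty\mathrm e^{-t-\varphi_1^0(t)}\,\mathrm dt,\qquad p_{r+l}=\mathrm e\,D(2l-1).$$

The marginal value of effort at time $s$ is $D_i(s)=D(s)$ for $i\le r$. For cell $r+l$ it is $D(2l-1)$ before time $2l$, and zero afterward. Since $D$ is decreasing, $\psi^0$ always searches cells of largest marginal value. By concavity, every plan $\psi$ satisfies

$$\mathbf P[\varphi]-\mathbf P[\varphi^0]\le\sum_j\int D_j(\psi_j-\psi_j^0)\le0.$$

So $\psi^0$ is optimal. By strict concavity, every optimal plan has the same first $r$ components.

Now give cell $i\le r$ an exponential lifetime of rate $1+i/N$, and give cell $r+l$ a gamma lifetime of shape $N$ and mean $2l$. The integrands in (2.1) are uniformly bounded and Lipschitz. As $N\to\infty$, the payoffs therefore converge to those of the limiting problem, uniformly over plans. By compactness, the optimal $\varphi_i^*$ converges locally uniformly to $\varphi_i^0$ for $i\le r$.

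For large $N$, it follows that each cell $i\le r$ gains effort in every interval $(2l,2l+1)$, $0\le l\le r$. It also follows that each interval $(2l-\frac34,2l-\frac14)$, $1\le l\le r$, contains a time $s_l$, inside a phase, at which some urgent cell is searched. The urgent densities tend uniformly to zero on these intervals, so $\pi(s_l)\to0$. For $i\le r$, however, $g_i(s_l)$ is bounded away from zero. By (3.1), cell $i$ rests at $s_l$.

Thus each of the first $r$ cells has $r$ distinct bounded rests beginning at positive times. We show that these $r^2$ starting times are all different. Suppose that such rests of cells $i<k\le r$ both begin at $a$, and that the rest of $i$ ends at $a'$. Both cells are searched in the phase ending at $a$, so

$$g_i(a)=g_k(a),\qquad D_i(a)=D_k(a).$$

Since $f_i/f_k$ is strictly increasing and cell $i$ is resting, $g_i>g_k$ on $(a,a']$. Hence $D_i(a')<D_k(a')$. But cell $i$ is searched in the phase beginning at $a'$, so $D_i(a')=\lambda(a')$, a contradiction.

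For even $n$, the largest number of switching times with gamma lifetimes, exponential detection and constant effort rate therefore lies between $n^2/4$ and $36n^2$.

## Acknowledgment

Stone [14] credits the survivor search problem to H. R. Richardson. Lemma 3.3 adapts the interchange argument familiar in scheduling and optimal transport; see [3] for transport to a line under a nestedness assumption. Rests are analogous to the ironed intervals of Myerson [9]. The idea of counting the rounds of an algorithm against a small unknown set of constraints is taken from Clarkson [4].
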